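# Low-Dimensional Return Distributions Are Models: From Distributional Realizability to Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-based auxiliary tasks aim to give reinforcement learning (RL) agents compact representations without learning a model. However, these representations are only guaranteed to express the value function, which is too weak for bootstrapping. We prove that an accurate low-dimensional representation of return distributions necessarily contains a model. Take rewards in $\{-1,0,1\}$, discount $0.99$, and any policy in any Markov decision process (MDP). If $d$ features linearly predict the return distribution to Wasserstein error $\delta$, then they linearly predict the probability of every reward sequence of a given length to error $\delta^{1-o(1)}$. Their span also contains a subspace with inherent Bellman error $\delta^{1/d-o(1)}$. Both exponents are optimal. The bounds are uniform over MDPs and need no finite-state, latent-structure or conditioning assumption, although the prediction constant must grow at least exponentially in $d$. For any finite reward set, and any discount with no Galois conjugate on the unit circle, these conclusions hold if and only if no two eventually periodic reward sequences have the same return.

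## 1 Introduction

Auxiliary tasks shape the representations of deep RL agents in two main ways. Model-based tasks ask the features to predict rewards and future features. Value-based tasks ask them to predict returns. Features of the first kind are closed under Bellman backups (*completeness*), while features of the second kind are only required to express the final answer (*realizability*). The difference matters: with realizability alone, off-policy evaluation can need exponentially many samples (Wang et al., 2021).

Liu et al. (2021) proposed an intermediate target, the distribution of the return. Their $Z^\pi$-irrelevance abstraction merges state-action pairs whose binned return distributions agree, and their Z-learning algorithm finds it from contrastive labels. They showed that it approximates $Q^\pi$ and is at least as coarse as bisimulation. This leaves open how much of the dynamics such a representation keeps.

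One might expect it to keep very little. With discount $0.99$ and rewards in $\{-1,0,1\}$, uncountably many reward sequences can share one return. Two states can have identical return distributions while their first rewards differ with certainty.

In this paper, we show that low dimension removes this ambiguity. If the return distributions of one policy lie close to a $d$-dimensional linear space, then the features that predict them form an approximate linear model of the reward process. We assume nothing about the transition kernel. The existence of a small model is part of the conclusion.

The proof rests on a locality property. An approximate linear relation among translates of $d$ fixed measures splits into separate relations, unless the translation amounts differ by one of finitely many numbers. Unrolling the distributional Bellman equation produces such a relation. After enough steps, reward histories with different beginnings avoid all of these differences.

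We make three contributions:

- We prove that approximate distributional realizability implies approximate reward prediction and Bellman completeness, uniformly over MDPs and with optimal exponents. We also characterize the rewards and discounts for which this holds.
- We show that a linearly independent output layer of the critic determines the transition matrices of the model, independently of the MDP and the policy.
- We deduce that $Z^\pi$-irrelevance carries an approximate abstract Markov model, and that Z-learning learns reward-predictive features without observing any transition.

## 2 Related Work

### 2.1 Auxiliary task

Distributional RL (Bellemare et al., 2017) is often believed to help through the representation it induces (Lyle et al., 2019; Dabney et al., 2021). Features closed under the transition operator define linear models (Parr et al., 2008) and can stabilize off-policy learning (Ghosh and Bellemare, 2020). Wang et al. (2023) show that low-rank dynamics yield a linear, Bellman complete class of return distributions. We go in the other direction, from return distributions to dynamics.

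The closest result in spirit is due to Letcher et al. (2026), who recover the transition kernel from goal-conditioned Q-values. For general finite stochastic MDPs, their conditions use as many reward functions as states, and their error bound contains the norm of a pseudo-inverse. They also show that the Q-values of one reward, over all policies and discounts, need not identify the kernel. We recover only the reward-relevant dynamics. In exchange, we use one reward, one policy and one discount, on an arbitrary state space and with no conditioning assumption.

### 2.2 Abstraction

Bisimulation preserves rewards and transitions (Givan et al., 2003), and for piecewise constant functions it is equivalent to completeness (Chen and Jiang, 2019). Value-based abstractions are coarser (Li et al., 2006). Reward-predictive representations (Lehnert and Littman, 2020; Yang et al., 2022) are trained on whole reward sequences and are related to predictive state representations (Littman et al., 2001). Kastner et al. (2023) show that matching return distributions for all policies suffices for risk-sensitive planning. To our knowledge, completeness has not previously been derived from realizability of return distributions.

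We borrow several tools: finiteness of carries in numeration systems (cf. Frougny, 1992), Robinson's valued field (Lightstone and Robinson, 1975), almost orthogonal bases (van Rooij, 1978), and barycentric spanners (Awerbuch and Kleinberg, 2008). We prove the forms that we need.

## 3 Preliminary

Fix an MDP and a stationary policy $\pi$. The state-action pairs form an arbitrary measurable space $\mathcal X$. From $X_t$, a Markov kernel draws a reward $R_t$ and the next pair $X_{t+1}$. Rewards lie in a finite set $\mathcal R\subset\mathbb R$, and $\gamma\in(0,1)$.

Let $Z_t=\sum_{j\ge0}\gamma^jR_{t+j}$, and let $\eta(x)$ be the law of $Z_0$ given $X_0=x$. It is supported on $I=[-B,B]$, where $B=\max_{r\in\mathcal R}|r|/(1-\gamma)$. For a finite or infinite reward word $w$, put $\operatorname{val}(w)=\sum_t\gamma^tw_t$. For $r\in\mathcal R$ and $w\in\mathcal R^k$, define
$$P_rf(x)=\mathbb E_x[\mathbb 1\{R_0=r\}f(X_1)],\qquad \ell_w(x)=\Pr{}_x[(R_0,\dots,R_{k-1})=w].$$
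Thus $\ell_\emptyset=1$ and $\ell_{rw}=P_r\ell_w$.

Functions carry the supremum norm. Signed measures on $I$ carry the norm
$$\|\nu\|=\sup\Big\{\int h\,d\nu:\ |h|\le1,\ \operatorname{Lip}(h)\le1\Big\}.$$
For two probability measures, the resulting distance is at most their Wasserstein distance $W_1$.

A **linear critic** of dimension $d$ consists of measurable features $\phi:\mathcal X\to\mathbb R^d$ and a *head* of finite signed measures $\mu_1,\dots,\mu_d$ on $I$. It is **$\delta$-accurate** if
$$\operatorname{err}(x):=\Big\|\eta(x)-\sum_i\phi_i(x)\mu_i\Big\|\le\delta\quad\text{for all }x.$$
We write $\mathcal F_\phi=\operatorname{span}(\phi_1,\dots,\phi_d)$.

A linear space $\mathcal G$ of bounded functions is **$\varepsilon$-complete** if
$$\operatorname{dist}(1,\mathcal G)\le\varepsilon,\qquad \operatorname{dist}(P_rg,\mathcal G)\le\varepsilon\|g\|\quad\text{for all }r\in\mathcal R,\ g\in\mathcal G.$$
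The Bellman operator is $\mathcal T^\pi g=\sum_r(rP_r1+\gamma P_rg)$. So for $\varepsilon\le1$, this gives the usual inherent Bellman error bound $\operatorname{dist}(\mathcal T^\pi g,\mathcal G)=O(\varepsilon)(1+\|g\|)$. The same bound holds after relabeling the rewards or changing the discount.

## 4 Methodology

We first identify the obstruction to recovering a model. We then state the main theorem and apply it to $Z^\pi$-irrelevance and Z-learning.

### 4.1 Periodic Ties

A **periodic tie** for $(\gamma,\mathcal R)$ is a pair of distinct, eventually periodic reward sequences with the same value. For example, at $\gamma=0.99$ the sequences $(99,0,0,\dots)$ and $(0,1,1,\dots)$ tie.

We call $\gamma$ **admissible** if it is transcendental, or algebraic with no Galois conjugate of modulus one. Every rational discount is admissible.

**Proposition 4.1.**

1. *If $\gamma=p/q$ in lowest terms and $\mathcal R$ consists of integers that are distinct modulo $p$, there is no periodic tie.*
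2. *For each $\mathcal R$, all but countably many $\gamma$ are admissible and have no periodic tie.*

The proof is in Appendix A.1. The first case includes $\gamma=0.99$ with clipped rewards, the standard Atari setting.

### 4.2 Realizability Implies Completeness

**Theorem 4.1.** *Let $\gamma$ be admissible and let $(\gamma,\mathcal R)$ have no periodic tie. Fix $d,k\ge1$ and $\beta\in(0,1)$. There is $C=C(\gamma,\mathcal R,d,k,\beta)$ such that every $\delta$-accurate linear critic of dimension $d$, for any policy in any MDP, satisfies:*

*(a) $\operatorname{dist}(\ell_w,\mathcal F_\phi)\le C\delta^{1-\beta}$ for every reward word $w$ of length at most $k$;*

*(b) $\mathcal F_\phi$ contains a $C\delta^{(1-\beta)/d}$-complete subspace.*

*In case 1 of Proposition 4.1, part (a) holds with $C=\exp(c\,q^{k\lceil3d/\beta\rceil})$, where $c=c(\gamma,\mathcal R)$.*

*Conversely, if $(\gamma,\mathcal R)$ has a periodic tie, then (a) and (b) fail for an exact critic in a finite deterministic MDP.*

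Appendix B contains the proof. The constant depends on neither the MDP nor the head, which may be arbitrarily ill-conditioned.

Part (b) is the property that bootstrapping needs. Let $\Pi$ be the least-squares projection onto an $\varepsilon$-complete space $\mathcal G$ under any data distribution $\rho$ satisfying $\|g\|\le\Gamma\|g\|_{L^2(\rho)}$ on $\mathcal G$. Then $\|\Pi f-f\|\le(1+\Gamma)\operatorname{dist}(f,\mathcal G)$. Hence the off-policy update $\Pi\mathcal T^\pi$ is a contraction on $\mathcal G$ once $(1+\Gamma)|\mathcal R|\varepsilon<1-\gamma$.

At $\delta=0$, the theorem says that summing the rewards saves no dimensions.

**Corollary 4.1.1.** *If $\gamma$ is admissible and there is no periodic tie, then in every MDP*
$$\dim\operatorname{span}\{\eta(x):x\in\mathcal X\}=\dim\operatorname{span}\{\ell_w:w\text{ a finite word}\}.$$

If the constant may depend on the head, the error becomes linear and the model can be read from the head alone.

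**Theorem 4.2.** *Let $\gamma$ be admissible with no periodic tie, and let $\mu_1,\dots,\mu_d$ be linearly independent. There are matrices $A_r\in\mathbb R^{d\times d}$ and a constant $C_\mu$, depending only on $(\gamma,\mathcal R,\mu_1,\dots,\mu_d)$, such that every $\delta$-accurate critic with this head, for any policy in any MDP, satisfies*
$$\big|\mathbb E_x[\mathbb 1\{R_0=r\}\phi(X_1)]-A_r\phi(x)\big|\le C_\mu\delta\quad\text{for all }x,r.$$

### 4.3 $Z^\pi$-irrelevance Abstraction

For the rest of Section 4, assume that $\gamma$ is admissible and there is no periodic tie.

Split the range of returns into $K$ equal bins, and let $\mathbb Z^\pi(x)\in\mathbb R^K$ list the bin probabilities. A map $\psi:\mathcal X\to[N]$ is a $Z^\pi$-irrelevance if $\mathbb Z^\pi$ is constant on its classes. Its one-hot features, with one return law from each class as the head, form a $(2B/K)$-accurate critic.

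Liu et al. showed that such an abstraction represents $Q^\pi$ to error $O(1/K)$. For fixed $N$, nearly the same rate holds for the law of the next $k$ rewards.

**Proposition 4.2.**

1. *For every $Z^\pi$-irrelevance $\psi$ with $N$ classes and $K$ bins, there is a Markov reward process on its classes whose word probabilities $\bar\ell_w$ satisfy*
$$|\bar\ell_w(\psi(x))-\ell_w(x)|\le C(\gamma,\mathcal R,N,k,\beta)\,K^{-1+\beta}\quad\text{for all }x\text{ and }|w|\le k.$$
2. *If $\eta$ is constant on each class and the class laws are linearly independent, then the law of $(R_0,\psi(X_1))$ depends on $x$ only through $\psi(x)$.*

The proof is in Appendix A.2.

A change of the auxiliary reward extends this to control. Suppose $\gamma=0.99$, rewards are clipped, and $\mathcal A=\{0,\dots,m-1\}$ with $m\le33$. Run the uniform policy with the tagged reward $r+3a$, whose values are distinct modulo $99$, and apply Proposition 4.2 to the chain of states. Each tagged reward reveals both $r$ and $a$. Part 1 therefore predicts the rewards of every action sequence of length $k$, with the error multiplied by $m^k$. Under the hypothesis of part 2, $\psi$ is a bisimulation of the whole MDP and so preserves $Q^*$.

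### 4.4 Z-Learning

Z-learning draws $n$ independent pairs $x,x'\sim\rho$, samples a return for each member, and records only whether the two bins differ. It fits $\hat f(x,x')=\hat g(\hat\psi(x),\hat\psi(x'))$ to these labels by least squares, over encoders in a finite class $\Phi$ and tables $[N]^2\to[0,1]$. Put
$$\Delta=\frac6n+\frac8n\Big(N^2\ln n+\ln|\Phi|+\ln\frac2\zeta\Big).$$

**Theorem 4.3.** *Suppose $\Phi$ contains a $Z^\pi$-irrelevance with $K$ bins, and the law of $X_1$ is at most $\kappa\rho$ when $X_0\sim\rho$. With probability at least $1-\zeta$, for all $|w|\le k$,*
$$\mathbb E_\rho\big|\ell_w-\mathbb E_\rho[\ell_w\mid\hat\psi]\big|\le C(\gamma,\mathcal R,N,k,\beta,\kappa)\Big(\frac1K+\sqrt K\,\Delta^{1/4}\Big)^{1-\beta}.$$

A stationary $\rho$ has $\kappa=1$. If $\eta$ itself is constant on the classes of some encoder in $\Phi$, then choosing $K\approx\Delta^{-1/6}$ gives error $O(\Delta^{(1-\beta)/6})$. No separation between classes is needed.

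## 5 Lower Bounds and Examples

In this section, $\gamma=0.99$ and $\mathcal R=\{-1,0,1\}$.

**The exponents are optimal.** Take states $x_0,\dots,x_d$, where $x_0$ is absorbing with reward $0$. For $j\ge1$, the chain moves from $x_j$ to $x_{j-1}$ with probability $\tau$, earning $1$ if $j=1$ and $0$ otherwise. With probability $1-\tau$ it moves to $x_0$ and earns $0$. Merging $x_d$ with $x_0$ gives a one-hot critic of dimension $d$ with $\delta=\tau^d$.

For $d=1$, the error in (a) is at least $\delta/2$. Padding with zero features gives the same bound for larger $d$.

For (b), let $\mathcal G\subseteq\mathcal F_\phi$ be $\varepsilon$-complete, and put $Hg=(P_0g-g(x_0)1)/\tau$. Direct calculation gives
$$\|H\|\le2,\qquad H^j1=-\mathbb 1_{x_j}\ \ (1\le j\le d),\qquad \operatorname{dist}(Hg,\mathcal G)\le\frac{2\varepsilon}\tau\|g\|\ \ (g\in\mathcal G).$$
Let $a_j=\operatorname{dist}(H^j1,\mathcal G)$. A nearest point has norm at most $2$, so $a_{j+1}\le2a_j+4\varepsilon/\tau$. Since $a_0\le\varepsilon$, we get $a_d\le5\cdot2^d\varepsilon/\tau$. Functions in $\mathcal G$ agree at $x_0$ and $x_d$, so $a_d\ge1/2$. Hence
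$$\varepsilon\ge\delta^{1/d}/(10\cdot2^d).$$

**The constant is at least exponential.** Two of the $3^n$ words of length $n$ have values within $300\cdot3^{-n}$. After deleting their common prefix, their first rewards differ and their values are within $\delta=300\cdot2.97^{-n}$. Emit them along two deterministic paths into a zero-reward sink, and merge the two initial states. This critic has dimension at most $2n$, and its error in (a) is at least $1/2$. Thus $C\ge\frac12(2.97^n/300)^{1-\beta}$ when $d=2n$.

**Linearity is needed.** Every number in $[-100,100]$ is the value of a reward sequence, because the maps $z\mapsto r+\gamma z$ cover this interval. So some sequence that starts with $1$ has value $0$, as does the zero sequence. In a deterministic chain emitting these two sequences, the one-feature nonlinear critic that outputs a point mass at $Q^\pi(x)$ is exact. It does not determine the first reward.

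## 6 Conclusion

We have shown that an accurate linear representation of return distributions contains a model of the reward process. For admissible discounts, periodic ties are the only obstruction. A return-based representation can therefore be smaller than a reward-predictive one only by exploiting ties, nonlinearity or limited precision.

The result concerns high accuracy. By Section 5, it can be informative only when $\delta$ is exponentially small in $d$, so it gives no guarantee for a critic that merely uses a grid of $d$ atoms. Three questions remain open: the gap between the exponential lower bound and the doubly exponential upper bound on $C$, whether $\beta$ can be zero, and the non-admissible discounts.

## Appendix A: Ties and Abstractions

### A.1 Periodic ties

*Proof of Proposition 4.1.* Given a tie, delete the common prefix. The differences $\xi_t$ of the two sequences then satisfy $\xi_0\ne0$ and have an eventual period $m$. So $(1-z^m)\sum_t\xi_tz^t$ is a polynomial with constant term $\xi_0$ and root $\gamma$. In case 1, the rational root theorem gives $p\mid\xi_0$, a contradiction. For case 2, there are only countably many such polynomials and countably many algebraic numbers. ∎

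For $w\in\mathcal R^L$, write $c_w=\gamma^{-L}\operatorname{val}(w)$. If the first $L$ rewards are $w$, then
$$\gamma^{-L}Z_0=c_w+Z_L.\tag{1}$$

**Lemma A.1.** *Let $\gamma$ be admissible with no periodic tie. For every finite $D\subset\mathbb R$ and every $k\ge1$, there is $L\ge k$ such that $c_w-c_{w'}\notin D$ whenever $w,w'\in\mathcal R^L$ differ within their first $k$ letters.*

*Proof.* Deleting a common prefix leaves $c_w-c_{w'}$ unchanged. It therefore suffices to fix $c$ and bound the length $L$ of words with $w_0\ne w_0'$ and $c_w-c_{w'}=c$.

Put $\xi_j=w_j-w_j'$. For $0\le t\le L$, define the carry
$$y_t=\sum_{j<t}\gamma^{j-t}\xi_j=\gamma^{L-t}c-\sum_{j=t}^{L-1}\gamma^{j-t}\xi_j.\tag{2}$$
We claim that all carries lie in a finite set depending only on $(\gamma,\mathcal R,c)$.

Choose a basis of the $\mathbb Q(\gamma)$-span of $\mathcal R\cup\{c\}$ in which these numbers have coordinates in $\mathbb Z[\gamma]$. Equation (2) holds coordinatewise. For the claim we may thus assume that $c$ and the $\xi_j$ lie in a fixed finite set $E\subset\mathbb Z[\gamma]$.

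Suppose $\gamma$ is transcendental, and the elements of $E$ have degree at most $m$. The second expression in (2) shows that $y_t$ contains no negative power of $\gamma$. The first shows that its degree is below $m$, and that each coefficient is a sum of at most $m+1$ bounded integers. This leaves finitely many possibilities.

Suppose $\gamma$ is algebraic. At each place $v$ of $\mathbb Q(\gamma)$, use the first expression if $|\gamma|_v\ge1$ and the second otherwise.

- At a non-Archimedean place, this gives $|y_t|_v\le\max_{a\in E}|a|_v$, which is at most $1$ for all but finitely many $v$. So a fixed positive integer times $y_t$ is an algebraic integer.
- At an Archimedean place, admissibility gives $|\gamma|_v\ne1$, so a geometric series bounds $|y_t|_v$.

A number field has finitely many algebraic integers with bounded conjugates. This proves the claim.

If $L$ exceeds the number of possible carries, then $y_i=y_j$ for some $1\le i<j\le L$. In both words, keep the first $i$ letters and then repeat letters $i,\dots,j-1$ forever. Since $\gamma y_{t+1}=y_t+\xi_t$, the new carries are eventually periodic and hence bounded. The values of the two sequences differ by $\lim_t\gamma^ty_t=0$. Their first letters differ, so they form a periodic tie, a contradiction. ∎

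### A.2 Comparison with bisimulation

*Proof of Proposition 4.2.* Choose a representative $x_j$ of each class. Let the abstract process move from $j$ according to the law of $(R_0,\psi(X_1))$ at $x_j$.

By Theorem 4.1(a), each $\ell_w$ with $|w|\le k$ varies by at most $2\varepsilon$ within a class, where $\varepsilon=C(2B/K)^{1-\beta}$. Since $\bar\ell_{rw}(j)=P_r(\bar\ell_w\circ\psi)(x_j)$, induction gives $\|\bar\ell_w\circ\psi-\ell_w\|\le2|w|\varepsilon$.

Part 2 is Theorem 4.2 with one-hot features and $\delta=0$. ∎

*Proof of Corollary 4.1.1.* A finite basis of the span of the return laws gives an exact critic. So Theorem 4.1(a) bounds the right side by the left.

The left side also equals the dimension of the space of functions $x\mapsto\int h\,d\eta(x)$ with $h$ continuous. By truncating the return, each such function is a uniform limit of linear combinations of the $\ell_w$. Finite-dimensional spaces are closed, which gives the reverse inequality. ∎

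## Appendix B: Proof

We first prove the locality lemma. Together with Lemma A.1, it shows that a signed mixture of states that nearly cancels the return distributions also nearly cancels the word probabilities. Duality then gives part (a) of Theorem 4.1, and a greedy construction gives part (b).

### B.1 Locality of linear relations

Let $\mathbb K\supseteq\mathbb R$ be a field with a non-Archimedean absolute value that equals $1$ on nonzero reals. Let $\mathcal B$ be the ring of formal series $f=\sum_jf_js^j$ over $\mathbb K$ with $|f|:=\sup_j|f_j|<\infty$.

This norm is multiplicative. For $0<\lambda<1$, the norm $\max_j|f_j|\lambda^j$ is multiplicative, as one sees from the first maximizing index of each factor. Letting $\lambda\uparrow1$ gives the claim. So $|\cdot|$ extends to an absolute value on the fraction field of $\mathcal B$.

Let $\mathcal E\subset\mathcal B$ be the subring of finite sums $\sum_ca_ce^{cs}$ with $c\in\mathbb R$ and $a_c\in\mathbb K$. By inverting a Vandermonde matrix, the $a_c$ are real linear combinations of Taylor coefficients. Hence
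$$\Big|\sum_ca_ce^{cs}\Big|=\max_c|a_c|.\tag{3}$$
For $v\in\mathcal E^d$, let $\operatorname{supp}v$ be the set of exponents $c$ that occur in some coordinate. Write $|v|=\max_i|v_i|$.

**Lemma B.1.** *For $F\in\mathcal B^d$, $\varepsilon>0$ and $\theta>1$, there is a finite $D\subset\mathbb R$ with the following property. If $v=v'+v''$ in $\mathcal E^d$ and the difference set $\operatorname{supp}v'-\operatorname{supp}v''$ avoids $D$, then*
$$|v'\cdot F|\le\theta\max(|v\cdot F|,\varepsilon|v|).$$

*Proof.* Let $\mathbb L$ be the fraction field of $\mathcal E$. Then $\mathcal N(v)=\max(|v\cdot F|,\varepsilon|v|)$ is an ultrametric norm on $\mathbb L^d$.

Let $V_j$ be the span of the first $j$ coordinate vectors $\mathbf e_1,\dots,\mathbf e_j$. The infimum of $\mathcal N$ on $\mathbf e_j+V_{j-1}$ is at least $\varepsilon$. So we can choose $b_j$ in this set whose norm is within a factor $\theta^{1/d}$ of the infimum. For $a\in\mathbb L$ and $y\in V_{j-1}$, it follows that
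$$|a|\,\mathcal N(b_j)\le\theta^{1/d}\mathcal N(ab_j+y).$$
By the ultrametric inequality, $\mathcal N(y)$ obeys the same bound. Writing $v=\sum_ja_j(v)b_j$ and descending from $j=d$, we obtain
$$\mathcal N(v)\le\max_j|a_j(v)|\,\mathcal N(b_j)\le\theta\,\mathcal N(v).\tag{4}$$

Clear denominators to write $a_j(v)=(v\cdot u_j)/u_0$, with $u_1,\dots,u_d\in\mathcal E^d$ and $0\ne u_0\in\mathcal E$. Let $U=\bigcup_{j\ge1}\operatorname{supp}u_j$ and $D=U-U$.

Under the hypothesis, $v'\cdot u_j$ and $v''\cdot u_j$ have disjoint supports. By (3), $|a_j(v')|\le|a_j(v)|$ for every $j$. Now (4) gives $\mathcal N(v')\le\theta\,\mathcal N(v)$. ∎

### B.2 A uniform stability estimate

**Proposition B.1.** *Let $\gamma$ be admissible with no periodic tie. Fix $d,k,\beta$ and $\kappa\ge1$. There is $C=C(\gamma,\mathcal R,d,k,\beta,\kappa)$ with the following property. Consider any MDP and policy, and any critic whose head consists of $d$ probability measures and whose features lie in $[-2,2]^d$. Let $u$ be a signed measure on $\mathcal X$ with $|u|(\mathcal X)\le1$ such that*
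$$\Big\|\int\eta\,du\Big\|\le\delta,\qquad\int\mathbb E_x[\operatorname{err}(X_L)]\,d|u|(x)\le\kappa^L\delta\quad\text{for all }L\ge1.\tag{5}$$
*Then $|\int\ell_w\,du|\le C\delta^{1-\beta}$ for all $|w|\le k$.*

*Proof.* It suffices to treat $\delta>0$. If no such $C$ exists, there is a sequence of instances, indexed by $n$, and a fixed word $w^*$ such that
$$m_n:=\Big|\int\ell_{w^*}\,du\Big|>n\,\delta_n^{1-\beta}.$$
Since $m_n\le1$, we have $\delta_n<1$ and $\delta_n\to0$.

*Step 1: a field of orders of magnitude.* Fix a nonprincipal ultrafilter $\mathcal U$ on the indices. For a real sequence $a=(a_n)$, put
$$|a|=\lim_{\mathcal U}|a_n|^{1/\ln(1/\delta_n)}.$$
The sequences with $|a|<\infty$ form a ring on which $|\cdot|$ is multiplicative. It is ultrametric because $2^{1/\ln(1/\delta_n)}\to1$. The quotient by $\{a:|a|=0\}$ is a field $\mathbb K$, since a sequence with $|a|>0$ can be inverted on a set in $\mathcal U$.

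In this field, nonzero constants have absolute value $1$ and bounded sequences have absolute value at most $1$. Sequences that are $O(\delta_n)$ have absolute value at most $e^{-1}$. Our assumption gives
$$|(m_n)|\ge e^{-1+\beta}.\tag{6}$$

*Step 2: choice of the horizon.* Let $F_i\in\mathcal B$ be the series whose $j$-th coefficient is the sequence $(\int z^j\,d\mu_i/j!)_n$. Apply Lemma B.1 with $\varepsilon=e^{-1}$ and $\theta=e^{\beta/2}$ to obtain $D$. Apply Lemma A.1 to obtain $L$. Neither $D$ nor $L$ depends on $n$.

*Step 3: an approximate relation.* For $w\in\mathcal R^L$, define in each instance
$$a_w=\int\mathbb E_x\big[\mathbb 1\{(R_0,\dots,R_{L-1})=w\}\,\phi(X_L)\big]\,du(x).\tag{7}$$
These bounded sequences define $v=\sum_wa_we^{c_ws}\in\mathcal E^d$, with $|v|\le1$. The $j$-th coefficient of $v\cdot F$, multiplied by $j!$, is represented by
$$\int\mathbb E_x\Big[\sum_i\phi_i(X_L)\int(c_{R_0\cdots R_{L-1}}+z)^j\,d\mu_i(z)\Big]du(x).$$
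Replace $\sum_i\phi_i(X_L)\mu_i$ by $\eta(X_L)$. By (5), this changes the expression by $O(\delta_n)$, with a constant that may depend on $j$ and $L$ but not on $n$. By (1) and the Markov property, the result is $\gamma^{-Lj}\int\mathbb E_x[Z_0^j]\,du$, which is also $O(\delta_n)$ by (5). Every coefficient thus has absolute value at most $e^{-1}$, so $|v\cdot F|\le e^{-1}$.

*Step 4: splitting.* Let $v'$ be the part of $v$ from words that begin with $w^*$. By the choice of $L$, Lemma B.1 gives $|v'\cdot F|\le e^{-1+\beta/2}$. By (5), the constant coefficient of $v'\cdot F$ is $\int\ell_{w^*}\,du+O(\delta_n)$. Hence $|(m_n)|\le e^{-1+\beta/2}$, which contradicts (6). ∎

### B.3 An explicit constant

We give a second, effective proof of Proposition B.1 in case 1 of Proposition 4.1, with $\kappa=1$. We may assume $0<\delta\le1$ and $|w^*|=k$, since summing over extensions of a shorter word costs only a factor $|\mathcal R|^k$.

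Set $J=\lceil3d/\beta\rceil$, $M=kJ$, $t_L=2\pi p^L/q$ and $T=t_M$. For complex $s$ and $1\le L\le M$, with $a_w$ as in (7), put
$$F_j(s)=\int e^{\mathrm isz}\,d\mu_j(z),\qquad v_L(s)=\sum_{w\in\mathcal R^L}a_we^{\mathrm ic_ws}.$$
We have $\sum_w\|a_w\|_1\le2d$ and $T\gamma^{-M}=2\pi q^{M-1}$. The computation in Step 3 shows that, on $|s|\le3T$,
$$|F_j|\le\Lambda,\qquad\|v_L\|_1\le\Lambda,\qquad|v_L\cdot F|\le\Lambda\delta,\tag{8}$$
where $\Lambda=\exp(c'q^M)$ and $c'=c'(\gamma,\mathcal R)$.

Write $c_w=qn_w/p^L$, where $n_w=\sum_tp^tq^{L-1-t}w_t$ is an integer. Then $v_L$ has period $t_L$. For $L\ge k$, two words have the same $n_w$ modulo $p^k$ exactly when their first $k$ letters agree. Fourier inversion modulo $p^k$ gives
$$\Big|\int\ell_{w^*}\,du\Big|\le\delta+\max_\sigma|v_L(\sigma)\cdot F(0)|,\tag{9}$$
where $\sigma$ ranges over $t_{L-k}\mathbb Z\cap[0,t_L)$.

For $0\le L\le M$, let $\Omega_L(s)$ be the largest absolute determinant of $d$ columns chosen from
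$$\delta\mathbf e_1,\dots,\delta\mathbf e_d\quad\text{and}\quad F(s+m),\ \ m\in t_L\mathbb Z\cap[-T,T].$$
On the circle $|s|=2T$, we have $\delta^d\le\Omega_M\le\dots\le\Omega_0\le(d\Lambda)^d$. By telescoping, for some $L\in\{k,2k,\dots,M\}$ the circle average of $\ln(\Omega_{L-k}/\Omega_L)$ is at most $(d/J)\ln(d\Lambda/\delta)$.

Fix this $L$ and a point $\sigma$ from (9). By Cramer's rule, $F(s-\sigma)$ is a combination of the $d$ columns attaining $\Omega_L(s)$, with coefficients of modulus at most $\Omega_{L-k}(s)/\Omega_L(s)$. By (8) and periodicity, the product of $v_L(s)$ with each such column has modulus at most $\Lambda\delta$. So on the circle,
$$|v_L(s)\cdot F(s-\sigma)|\le d\Lambda\delta\,\frac{\Omega_{L-k}(s)}{\Omega_L(s)}.$$
The logarithm of the left side is subharmonic, the Poisson kernel at $\sigma$ is at most $3$, and the ratio is at least $1$. Evaluating at $s=\sigma$ gives
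$$|v_L(\sigma)\cdot F(0)|\le d\Lambda\delta\,(d\Lambda/\delta)^{3d/J}\le(d\Lambda)^2\delta^{1-\beta}.$$
With (9), this yields $C\le\exp(cq^M)$. ∎

### B.4 Proof of Theorem 4.1

*Part (a).* The measures $\nu(x)=\sum_i\phi_i(x)\mu_i$ form a bounded set that spans a space of dimension $m\le d$. Choose $x_1,\dots,x_m$ so that the absolute determinant of $\nu(x_1),\dots,\nu(x_m)$ is at least half its supremum. By Cramer's rule, $\nu(x)=\sum_j\tilde\phi_j(x)\nu(x_j)$ with $|\tilde\phi_j|\le2$. The features $\tilde\phi$ and the head $\eta(x_1),\dots,\eta(x_m)$ form a $(2d+1)\delta$-accurate critic. After padding with zero features, Proposition B.1 applies to it.

Let $u$ be finitely supported, with $|u|(\mathcal X)\le1$ and $\int\phi\,du=0$. Then $\|\int\eta\,du\|\le\delta$, so
$$\Big|\int\ell_w\,du\Big|\le\varepsilon:=C((2d+1)\delta)^{1-\beta}.$$
By $\ell^1$–$\ell^\infty$ duality, on each finite subset of $\mathcal X$ some $f\in\mathcal F_\phi$ satisfies $|f-\ell_w|\le\varepsilon$. The set of such $f$ is compact once the subset is large enough to determine elements of $\mathcal F_\phi$. The finite intersection property gives one $f$ that works everywhere.

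*Part (b).* If $\delta=0$, take the span of all $\ell_w$. Otherwise let $\varepsilon$ be the bound from (a) with $k=d$, and put $\tau=3(2(d+1)\varepsilon)^{1/d}$. We construct a $2\tau$-complete subspace. If $\tau>1$, the zero space suffices, so assume $\tau\le1$.

Start with $V_1=\operatorname{span}(1)$. If $V_j$ is not $\tau$-complete, choose a unit vector $f_0\in V_j$ and a reward $r$ such that $g=P_rf_0$ has distance greater than $\tau$ from $V_j$. Set $V_{j+1}=V_j+\mathbb Rg$.

If $f=ag+y$ with $y\in V_j$, then $|a|\le\|f\|/\tau$ and $\|y\|\le2\|f\|/\tau$. By induction, every $f\in V_j$ is a combination of functions $\ell_w$ with $|w|<j$, whose coefficients have $\ell^1$ norm at most $(3/\tau)^{j-1}\|f\|$.

For $j\le d+1$, take an Auerbach basis of $V_j$, that is, unit vectors whose coordinate functionals have norm one. Approximating each basis vector by (a) defines a linear map $S:V_j\to\mathcal F_\phi$ with
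$$\|Sf-f\|\le(d+1)(3/\tau)^{j-1}\varepsilon\,\|f\|.$$
For $j=d+1$ the factor is $1/2$, so $S$ would be injective. This is impossible because $\dim\mathcal F_\phi\le d$. Hence some $V_j$ with $j\le d$ is $\tau$-complete, and for it the factor is at most $\tau/6$.

Let $\mathcal G=SV_j$. Then $\|S1-1\|\le\tau/6$. Given $f\in V_j$ and $r$, choose $f'\in V_j$ with $\|P_rf-f'\|\le\tau\|f\|$, so that $\|f'\|\le2\|f\|$. Then
$$\|P_rSf-Sf'\|\le\Big(\frac\tau6+\tau+\frac\tau3\Big)\|f\|\le2\tau\|Sf\|.$$

*Converse.* Delete the common prefix of a periodic tie. The suffixes of the two sequences form a finite deterministic chain. One-hot features of their values, with point masses as the head, give an exact critic. The two initial states have equal features and different first rewards, so $\ell_r\notin\mathcal F_\phi$ for some $r$. This contradicts (a). It also contradicts (b), because a $0$-complete space contains $P_r1=\ell_r$. ∎

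### B.5 Proof of Theorem 4.2

Give $\mathbb K=\mathbb R$ the trivial absolute value, and let $F_i$ be the moment generating series of $\mu_i$. Lemma B.1 with $\varepsilon=1/4$ and $\theta=2$ then says that, under its support hypothesis, $v\cdot F=0$ implies $v'\cdot F=0$. Choose $L$ from Lemma A.1 with $k=1$.

Let $T_w$ be the pushforward under $z\mapsto\operatorname{val}(w)+\gamma^Lz$. Compactly supported measures are determined by their moments. So for any $\nu_w\in\operatorname{span}(\mu_1,\dots,\mu_d)$,
$$\sum_{w\in\mathcal R^L}T_w\nu_w=0\quad\Longrightarrow\quad\sum_{w:\,w_0=r}T_w\nu_w=0\ \text{ for each }r.$$

Choose a polynomial $h:\mathbb R\to\mathbb R^d$ with $\int h\,d\mu_i=\mathbf e_i$. By the implication above, the linear map
$$\sum_wT_w\nu_w\ \longmapsto\ \sum_{w:\,w_0=r}\int h\Big(\frac{y-r}\gamma\Big)\,d(T_w\nu_w)(y)$$
is well defined. Its domain is a finite-dimensional space of compactly supported measures, so it is integration against a polynomial $g_r:\mathbb R\to\mathbb R^d$. Let $A_r$ have columns $\int g_r\,d\mu_i$.

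For each $w$, put $y=\operatorname{val}(w)+\gamma^Lz$ and consider the polynomial
$$z\mapsto g_r(y)-\mathbb 1\{w_0=r\}\,h\big((y-r)/\gamma\big).$$
It integrates to zero against every $\mu_i$, and hence to $O(\delta)$ against every $\eta(x)$. Conditioning on the first $L$ steps gives
$$\mathbb E_x[g_r(Z_0)]=\mathbb E_x[\mathbb 1\{R_0=r\}h(Z_1)]+O(\delta).$$
The left side is $A_r\phi(x)+O(\delta)$. Since $\int h\,d\eta(x')=\phi(x')+O(\delta)$ for all $x'$, the right side is $P_r\phi(x)+O(\delta)$. All the polynomials, and therefore all the constants, depend only on $\gamma$, $\mathcal R$ and the head. ∎

### B.6 Proof of Theorem 4.3

The regression function of the labels is $f^*(x,x')=1-\langle\mathbb Z^\pi(x),\mathbb Z^\pi(x')\rangle$, and it belongs to the fitted class. Lemma B.2 of Liu et al. (2021) states that $\mathbb E_{\rho\otimes\rho}(\hat f-f^*)^2\le\Delta$ with probability at least $1-\zeta$. We work on this event.

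Let $Y=\mathbb Z^\pi-\mathbb E_\rho[\mathbb Z^\pi\mid\hat\psi]$. Subtracting conditional means given $\hat\psi$ in both arguments is an orthogonal projection, and it sends $\hat f-f^*$ to $\langle Y(x),Y(x')\rangle$. Hence $\|\mathbb E_\rho YY^\top\|_F^2\le\Delta$. It follows that $\mathbb E_\rho|\sum_{i\le j}Y_i|\le\sqrt K\Delta^{1/4}$ for each $j$.

Use the one-hot critic with head $\mu_i=\mathbb E_\rho[\eta\mid\hat\psi=i]$, taking any probability measure for a null class. Move all mass to bin midpoints and apply the distribution function formula for $W_1$. This gives
$$\mathbb E_\rho[\operatorname{err}]\le\delta:=2B\big(1/K+\sqrt K\Delta^{1/4}\big).$$

Let $\sigma$ be the sign of $\ell_w-\mathbb E_\rho[\ell_w\mid\hat\psi]$, and put $du=\frac12(\sigma-\mathbb E_\rho[\sigma\mid\hat\psi])\,d\rho$. Then $|u|\le\rho$, and $u$ has mass zero on each class. So both conditions in (5) hold. Finally,
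$$2\int\ell_w\,du=\mathbb E_\rho\big|\ell_w-\mathbb E_\rho[\ell_w\mid\hat\psi]\big|,$$
and Proposition B.1 completes the proof. ∎
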